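# A SHORT GLOBAL CONVERGENCE PROOF FOR AN INEXACT TRUST-REGION SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the first-order global convergence theorem of Heinkenschloss and Ridzal for composite-step trust-region sequential quadratic programming (SQP) with inexact linear system solves. The proof uses their conditions on the substeps and only part of their smoothness and boundedness assumptions. Its main step compares two rejected steps taken from the same point, and bounds the trust-region radius from below before the penalty parameter is known to be bounded. We make explicit two properties that the original analysis takes for granted: the radii are bounded, and they do not stay away from zero during an infinite sequence of rejections. Both hold if rejections contract the radius by a fixed factor. An example shows that the theorem is false if either is omitted.

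**Key words.** sequential quadratic programming, trust region, composite step, inexactness, penalty parameter, global convergence

**AMS subject classifications.** 90C55, 90C30, 65K05

## 1. Introduction.

Composite-step trust-region SQP methods solve equality constrained problems by combining a step toward feasibility with a step that improves the objective along the linearized constraints. They are well suited to large problems, in which the underlying linear systems can only be solved approximately, and they also serve as inner solvers in more general algorithms; see, e.g., [1]. Heinkenschloss and Ridzal [5] formulate such a method in Hilbert space. Their main result [5, Thm. 3.5] states that the constraint violation and the projected gradient tend to zero along a common subsequence. The difficulty in proving it is a circular dependence. A large penalty parameter can force small trust-region radii, and small radii can force a large penalty parameter.

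In this paper we break this dependence with a single argument. Away from stationary points, the penalty parameter $\rho$ is at most a constant divided by the smallest radius used so far. Moreover, a step with radius $\Delta$ can be rejected only if $\rho\Delta^2$ is not small or $\Delta$ is comparable to the constraint violation. Suppose that the radius falls below $\tau^3$ for the first time, where $\tau$ is small. On the way down, steps with radii of orders $\tau^2$ and $\tau^3$ are rejected at the same point, and $\rho\Delta^2=O(\tau)$ for both. The constraint violation at that point is then comparable to both $\tau^2$ and $\tau^3$, which is impossible.

The proof in [5, Appendix A] follows Heinkenschloss and Vicente [6]. It modifies three estimates in the theory of Dennis, El-Alem, and Maciel [2] and then invokes the rest of that theory, including the analysis of the penalty parameter. In [2] one first bounds the radii at which the penalty parameter increases, then the penalty parameter, and then all radii, after which feasibility and optimality are treated in turn. We bound the radius once and treat feasibility and optimality together. The complete argument consists of three short lemmas and needs no outside result other than Taylor's theorem.

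Several ingredients are inherited. The case distinction between small and large constraint violation relative to the radius, the bound on $\rho\Delta$ at a penalty increase, the use of a minimum radius after accepted steps, and the final descent argument are all found in [2]. The penalty update goes back to El-Alem [3]. Our first lemma is a coarser form of the error estimate in [5, 6]. Gomes, Maciel, and Martínez [4] analyze a related method, with nonmonotone penalty parameters, assuming only Lipschitz continuous first derivatives, as we do. Ziems and Ulbrich [8] treat inexactness caused by adaptive discretization. What we add is the two-radius comparison and the shortening that it permits.

One correction to the statement in [5] is unavoidable. After a rejection, the new radius in [5] is a fraction of the length of the trial step. An inexact step may leave the trust region, so this rule need not reduce the radius, and the theorem read literally is false. We therefore state the required behavior of the radii as a condition (R), and we show that neither of its two parts can be dropped. For a general study of conditions on radius updates, see [7].

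Section 2 recalls the algorithm and states the theorem, which is proved in section 3. Section 4 contains the example concerning (R) and is not needed for the proof.

## 2. The inexact composite-step algorithm and its convergence theorem.

Let $\mathcal X$ and $\mathcal C$ be real Hilbert spaces, $f:\mathcal X\to\mathbb R$, and $c:\mathcal X\to\mathcal C$. The problem is to minimize $f(x)$ subject to $c(x)=0$. Its Lagrangian and the merit function are

$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle,\qquad \phi(x,\lambda;\rho)=\mathcal L(x,\lambda)+\rho\|c(x)\|^2 .$$

Iteration $k$ starts from a point $x_k$, a multiplier $\lambda_k$, a self-adjoint operator $H_k$, and a radius $\Delta_k>0$. We write

$$c_k=c(x_k),\qquad \gamma_k=\|c_k\|,\qquad J_k=c_x(x_k),\qquad \nabla\mathcal L_k=\nabla_x\mathcal L(x_k,\lambda_k),$$

and let $W_k$ be the orthogonal projection onto the null space of $J_k$. The step conditions below are (2.3b), (3.1), (3.2), (3.4c), (3.6), (3.7), (3.10), (3.12), and (3.13) of [5]. The constants $\kappa_i,\xi_i>0$ and $\zeta\in(0,1)$ do not depend on $k$.

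### 2.1. The quasi-normal step.

The quasi-normal step $n_k$ satisfies

$$\|n_k\|\le\min\{\zeta\Delta_k,\ \kappa_1\gamma_k\}, \tag{2.1}$$

$$v_k\stackrel{\rm def}{=}\gamma_k^2-\|c_k+J_kn_k\|^2\ \ge\ \kappa_2\gamma_k\min\{\kappa_3\gamma_k,\Delta_k\}. \tag{2.2}$$

### 2.2. The tangential step.

Let $g_k=\nabla\mathcal L_k+H_kn_k$. The inexact projection $\widetilde W_kg_k$ of this vector, whose norm we denote by $\omega_k$, satisfies

$$\|\widetilde W_kg_k-W_kg_k\|\le\xi_1\min\{\omega_k,\Delta_k\}. \tag{2.3}$$

The tangential subproblem yields a vector $\widetilde t_k$ with $\|n_k+\widetilde t_k\|\le\Delta_k$ and

$$u_k\stackrel{\rm def}{=}-\langle\widetilde W_kg_k,\widetilde t_k\rangle-\tfrac12\langle H_k\widetilde t_k,\widetilde t_k\rangle\ \ge\ \kappa_4\omega_k\min\{\kappa_5\omega_k,\kappa_6\Delta_k\}. \tag{2.4}$$

The tangential step $t_k$ and the trial step $s_k=n_k+t_k$ satisfy

$$\|t_k-W_k\widetilde t_k\|\le\xi_3\Delta_k\min\{\Delta_k,\|s_k\|\},\qquad \|\widetilde t_k\|\le\xi_4\|s_k\|. \tag{2.5}$$

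### 2.3. Actual and predicted reduction.

Let $\mu_k$ be the multiplier estimate for the trial point. (In [5] it is called $\lambda_{k+1}$ and is overwritten if the step is rejected.) We define

$$\begin{aligned}
e_k&=-\langle\nabla\mathcal L_k,n_k\rangle-\tfrac12\langle H_kn_k,n_k\rangle-\langle\mu_k-\lambda_k,c_k+J_kn_k\rangle,\\
pred_k&=u_k+e_k+\rho_kv_k,\\
rpred_k&=-\langle\mu_k-\lambda_k,J_kt_k\rangle-\rho_k\|J_kt_k\|^2-2\rho_k\langle J_kt_k,c_k+J_kn_k\rangle,\\
ared_k&=\phi(x_k,\lambda_k;\rho_k)-\phi(x_k+s_k,\mu_k;\rho_k),
\end{aligned}$$

where $\rho_k$ is the penalty parameter. The last condition on $t_k$ is

$$|rpred_k|\le\eta_0\,pred_k. \tag{2.6}$$

### 2.4. The algorithm and the global convergence result.

Since the theorem concerns infinite sequences of iterates, we omit the stopping test.

**ALGORITHM 2.1.** INEXACT TRUST-REGION SQP.

1. Choose $x_0$, $\lambda_0$, $\Delta_0>0$, $0<\Delta_{\min}<\Delta_{\max}$, $\rho_{-1}\ge1$, $\bar\rho>0$, and $\alpha_1,\eta_0,\eta_1\in(0,1)$ with $\eta_0+\eta_1<1$.
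2. For $k=0,1,2,\ldots$

   (a) Compute $n_k$ and $\widetilde t_k$ as in (2.1)–(2.4), and compute $\mu_k$.

   (b) If $u_k+e_k+\frac12\rho_{k-1}v_k\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=-2(u_k+e_k)/v_k+\bar\rho$.

   (c) Compute $t_k$ satisfying (2.5) and (2.6).

   (d) If $ared_k\ge\eta_1pred_k$, *accept* the step: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\mu_k)$ and choose $\Delta_{k+1}$ with $\max\{\Delta_{\min},\Delta_k\}\le\Delta_{k+1}\le\Delta_{\max}$.

   (e) Otherwise *reject* it: set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and choose $\Delta_{k+1}\ge\alpha_1\min\{\Delta_k,\|s_k\|\}$.

Algorithm 3.3 of [5] is the special case $\Delta_{k+1}=\alpha_1\|s_k\|$ of step 2(e).

If $v_k=0$, then $\gamma_k$, $n_k$, and $e_k$ vanish, so step 2(b) never divides by zero. If $s_k=0$, then $\widetilde t_k$, $t_k$, $n_k$, and $\gamma_k$ vanish and $ared_k=pred_k=0$. Such a step is accepted, so all radii are positive. By step 2(b), every change of the penalty parameter is an increase by at least $\bar\rho$, and

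$$\rho_k\ge1,\qquad pred_k\ge\tfrac12\rho_kv_k. \tag{2.7}$$

We work under the following assumptions.

- **(B1)** All points $x_k$ and $x_k+s_k$ lie in an open convex set $\Omega$.
- **(B2)** On $\Omega$, the functions $f$ and $c$ are bounded and Fréchet differentiable, with bounded and Lipschitz continuous derivatives.
- **(B3)** The operators $H_k$ and the multiplier estimates $\lambda_k,\mu_k$ are uniformly bounded.

These follow from (A1)–(A7) of [5]. As in the proof given there, the bound (A6) on the multipliers is understood to cover every estimate that is computed. We also state the condition on the radii.

- **(R)** The sequence $\{\Delta_k\}$ is bounded. If only finitely many steps are accepted, then $\inf_k\Delta_k=0$.

**THEOREM 2.2.** *Let* (B1)–(B3) *and* (R) *hold for an infinite run of Algorithm* 2.1. *Then*

$$\liminf_{k\to\infty}\big(\|\widetilde W_kg_k\|+\|c(x_k)\|\big)=0 \tag{2.8}$$

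*and*

$$\liminf_{k\to\infty}\big(\|W_k\nabla f(x_k)\|+\|c(x_k)\|\big)=0. \tag{2.9}$$

*Remark* 2.3. i. Condition (R) is not listed in [5, Thm. 3.5], but the proof there relies on it. The bound $\Delta_k\le\Delta_{\max}$ is used in (3.14), (A.1), and (A.3) of [5]. The second part enters through [2], where steps stay in the trust region and rejections therefore contract it.

ii. Condition (R) holds whenever $\Delta_{k+1}\le q\Delta_k$ after each rejection, with a fixed $q<1$. For the rule of [5] this is the case if $\alpha_1\sup_k\|s_k\|/\Delta_k<1$. For the rule $\Delta_{k+1}=\alpha_1\min\{\Delta_k,\|s_k\|\}$ it is always the case, so that (B1)–(B3) alone give (2.8) and (2.9). The two rules agree on steps that lie in the trust region.

## 3. Proof of global convergence.

The hypotheses of Theorem 2.2 are in force throughout this section. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ with $C>0$ independent of $k$, and $a_k=O(b_k)$ if $|a_k|\lesssim b_k$.

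### 3.1. The error in the model.

By (R) we have $\Delta_k\lesssim1$. The bounds $\|n_k\|,\|n_k+\widetilde t_k\|\le\Delta_k$, together with (2.3), (2.5), (B2), and (B3), give

$$\|n_k\|,\ \|\widetilde t_k\|,\ \|t_k\|,\ \|s_k\|\lesssim\Delta_k,\qquad \gamma_k,\ \|g_k\|,\ \omega_k\lesssim1. \tag{3.1}$$

Since $\|n_k\|\le\kappa_1\gamma_k$ and $\|c_k+J_kn_k\|\le\gamma_k$, we also have

$$|e_k|\lesssim\gamma_k. \tag{3.2}$$

**LEMMA 3.1.** *Every rejected step satisfies*

$$pred_k\lesssim\Delta_k^2+\rho_k\Delta_k^2(\gamma_k+\Delta_k). \tag{3.3}$$

*Proof.* We drop the index $k$, except in $c_k$. By definition,

$$\begin{aligned}
ared&=\big[\mathcal L(x,\lambda)-\mathcal L(x+s,\lambda)\big]-\langle\mu-\lambda,c(x+s)\rangle+\rho\big(\gamma^2-\|c(x+s)\|^2\big),\\
pred+rpred&=\big[u-\langle\nabla\mathcal L,n\rangle-\tfrac12\langle Hn,n\rangle\big]-\langle\mu-\lambda,c_k+Js\rangle+\rho\big(\gamma^2-\|c_k+Js\|^2\big).
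\end{aligned}$$

Both square brackets equal $-\langle\nabla\mathcal L,s\rangle+O(\Delta^2)$. For the first this is Taylor's theorem. For the second, (2.3), $W=W^*$, (2.5), and (3.1) give

$$-u=\langle g,W\widetilde t\rangle+O(\Delta^2)=\langle g,t\rangle+O(\Delta^2)=\langle\nabla\mathcal L,t\rangle+O(\Delta^2).$$

Again by Taylor's theorem, the vectors $c(x+s)$ and $c_k+Js$ differ by $O(\Delta^2)$, and both have norm $O(\gamma+\Delta)$. Hence

$$|pred+rpred-ared|\lesssim\Delta^2+\rho\Delta^2(\gamma+\Delta).$$

For a rejected step, (2.6) shows that the left-hand side is at least $(1-\eta_0-\eta_1)\,pred$. ∎

### 3.2. Steps away from stationarity.

The next two lemmas assume that, for some $\varepsilon>0$,

$$\omega_k+\gamma_k\ge\varepsilon\quad\text{for all }k\ge0. \tag{3.4}$$

Constants may now depend on $\varepsilon$ and $\rho_{-1}$.

**LEMMA 3.2.** *If* (3.4) *holds, there is $K\ge1$ such that for all $k$*

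(a) $\Delta_k\le K\Delta_{k+1}$;

(b) $\rho_k\le K/\min_{j\le k}\Delta_j$;

(c) $\Delta_k^2\le K\,pred_k$;

(d) *if step $k$ is rejected, then $K\rho_k\Delta_k^2\ge1$ or $\Delta_k/K\le\gamma_k\le K\Delta_k$.*

*Proof.* One of $\omega_k$ and $\gamma_k$ is at least $\varepsilon/2$, and $\Delta_k\lesssim1$. Thus (2.2) and (2.4) give

$$\Delta_k\lesssim u_k+v_k. \tag{3.5}$$

i. *Length of the step.* By (2.5), the norms of $\widetilde t_k$ and $t_k$, and hence that of $n_k=s_k-t_k$, are $O(\|s_k\|)$. The definitions of $u_k$ and $v_k$ and the bounds (3.1) then yield

$$\Delta_k\lesssim u_k+v_k\lesssim\|\widetilde t_k\|+\|n_k\|\lesssim\|s_k\|.$$

Now (a) follows from steps 2(d) and 2(e).

By (3.2) and (3.5) we can fix $\theta>0$ such that $\gamma_k\le\theta\Delta_k$ implies $|e_k|\le\frac12(u_k+v_k)$.

ii. *The case $\gamma_k\le\theta\Delta_k$.* Here $u_k+e_k+\frac12\rho_{k-1}v_k\ge\frac12u_k\ge0$, so the penalty parameter is not increased. Moreover,

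$$pred_k\ge\tfrac12(u_k+v_k)\gtrsim\Delta_k,$$

which gives (c). If the step is rejected, dividing (3.3) by $\Delta_k$ gives $1\lesssim\Delta_k+\rho_k\Delta_k^2$. Since $\Delta_k\le(\rho_k\Delta_k^2)^{1/2}$, it follows that $1\lesssim\rho_k\Delta_k^2$. This is the first alternative in (d).

iii. *The case $\gamma_k>\theta\Delta_k$.* Here (2.2) gives $v_k\gtrsim\gamma_k\Delta_k$. If the penalty parameter is increased, then $u_k\ge0$ and (3.2) imply

$$\rho_k\le2|e_k|/v_k+\bar\rho\lesssim1/\Delta_k. \tag{3.6}$$

Whether or not it is increased, (2.7) gives $pred_k\gtrsim\rho_k\gamma_k\Delta_k\ge\theta\Delta_k^2$, and hence (c). If the step is rejected, then $\rho_k\gamma_k\Delta_k\lesssim\rho_k\Delta_k^2$, because the right-hand side of (3.3) is $O(\rho_k\Delta_k^2)$. Thus $\theta\Delta_k<\gamma_k\lesssim\Delta_k$, which is the second alternative in (d).

Finally, $\rho_k$ either equals $\rho_{-1}$ or was set by an increase at some iteration $j\le k$. So (b) follows from (3.6) and the boundedness of the radii. ∎

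### 3.3. A lower bound for the trust-region radius.

**LEMMA 3.3.** *If* (3.4) *holds, then $\inf_k\Delta_k>0$.*

*Proof.* Choose $\tau>0$ with $K^4\tau<1$ and $\tau^2<\min\{\Delta_0,\Delta_{\min}\}$. We show that no radius is smaller than $\tau^3$. Otherwise, let $j+1$ be the first index with $\Delta_{j+1}<\tau^3$, and let $i$ be the last index in $\{0,\ldots,j\}$ with $\Delta_i\ge\tau^2$.

The radii $\Delta_{i+1},\ldots,\Delta_{j+1}$ are smaller than $\tau^2<\Delta_{\min}$. Therefore steps $i,\ldots,j$ are all rejected, and $\gamma_i=\gamma_j$. Parts (a) and (b) of Lemma 3.2 give

$$\Delta_i\le K\tau^2,\qquad\Delta_j\le K\tau^3,\qquad\rho_i\le\rho_j\le K\tau^{-3}.$$

Hence $K\rho_k\Delta_k^2\le K^4\tau<1$ for $k=i$ and $k=j$, so both steps satisfy the second alternative in (d). This leads to the contradiction

$$\tau^2\le\Delta_i\le K\gamma_i=K\gamma_j\le K^2\Delta_j\le K^3\tau^3<\tau^2. \qquad ∎$$

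*Proof of Theorem* 2.2. Suppose that (2.8) fails. A tail of the run is again a run satisfying the hypotheses, so we may assume (3.4). By Lemma 3.3 the radii are bounded away from zero. This has three consequences.

First, by (R), infinitely many steps are accepted. Second, by Lemma 3.2(b), the penalty parameters are bounded, and since each increase is at least $\bar\rho$, they eventually equal a constant $\rho$. Third, by Lemma 3.2(c), there is $p>0$ with $pred_k\ge p$ for all $k$.

For large $k$, the value $\phi(x_k,\lambda_k;\rho)$ therefore falls by at least $\eta_1p$ at each accepted step and is unchanged at each rejected step. It tends to $-\infty$, contrary to (B2) and (B3). This proves (2.8).

Since $W_kJ_k^*=0$, we have $W_k\nabla f(x_k)=W_kg_k-W_kH_kn_k$. By (2.1) and (2.3),

$$\|W_k\nabla f(x_k)\|\le(1+\xi_1)\,\omega_k+\kappa_1\|H_k\|\,\gamma_k,$$

so (2.8) implies (2.9). ∎

## 4. An example concerning the radius update.

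We show that neither part of (R) can be omitted, even with the rule $\Delta_{k+1}=\alpha_1\|s_k\|$ and under all of (A1)–(A7) in [5]. The example concerns the general step conditions of [5, section 3], not the particular subproblem solvers of [5, section 4].

Let $\mathcal X=\mathbb R^2$, $\mathcal C=\mathbb R$, $\Omega=\mathbb R\times(-2,2)$, and

$$f(a,b)=2b,\qquad c(a,b)=b,\qquad x_0=(0,1).$$

Take $H_k=0$, $\lambda_k=\mu_k=0$, $\widetilde W_k=W_k$, and

$$\zeta=\alpha_1=\eta_0=\tfrac12,\qquad\eta_1=\tfrac14,\qquad\xi_3=\rho_{-1}=\Delta_{\min}=1,\qquad\Delta_0=\Delta_{\max}=8.$$

At a point with $b\in[\frac12,1]$ and radius $\Delta$, put $\nu=\min\{b,\Delta/2\}$, $n=(0,-\nu)$, and $\widetilde t=0$. Then

$$\omega=u=0,\qquad e=2\nu,\qquad b\nu\le v=2b\nu-\nu^2\le2\nu .$$

Conditions (2.1)–(2.4) hold with fixed constants, the penalty parameter stays equal to $1$, and $pred=2\nu+v\ge2v$. Two kinds of tangential steps are admissible.

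i. The step $t=0$ satisfies (2.5) and (2.6). It gives $ared=pred$, so it is accepted and reduces $b$ by $\nu$.

ii. If $\Delta\ge8$, let $t=(\sigma,\nu)$ with $2/\Delta\le\sigma\le4\Delta$, so that $s=(\sigma,0)$. Condition (2.5) holds because $\|t\|\le\sigma+1\le\Delta\min\{\Delta,\sigma\}$, and (2.6) holds because $rpred=-v$. Since $ared=0$, the step is rejected. The next radius $\sigma/2$ can be any number in $[1/\Delta,2\Delta]$.

In a first run, always take a step of the second kind with $\sigma=16$. Then $\Delta_k=8$ and $c(x_k)=1$ for all $k$. Only the second part of (R) fails.

In a second run, repeat the following cycle for $m=3,4,\ldots$. Starting from radius $8$, use steps of the second kind to double the radius until it equals $2^m$, and one more to reduce it to $2^{-m}$. Then take a step of the first kind and reset the radius to $8$. Infinitely many steps are accepted, so only the first part of (R) fails. Yet

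$$c(x_k)\ge1-\sum_{m\ge3}2^{-m-1}=\tfrac78\quad\text{for all }k.$$

Both runs violate (2.8) and (2.9).

## 5. Conclusion.

We have proved the global convergence theorem of [5] directly from the step conditions, under (B1)–(B3) and the radius condition (R). Comparing two rejected steps at one point bounds the radius from below. The bound on the penalty parameter and a uniform decrease of the merit function then follow at once. Second derivatives and surjectivity of the constraint Jacobian play no role in the argument, although surjectivity is still used in [5] to construct admissible substeps. Condition (R) cannot be removed for the radius update printed in [5], but it holds automatically if $\|s_k\|$ is replaced by $\min\{\Delta_k,\|s_k\|\}$ in that update.

## REFERENCES

[1] H. Antil, D. P. Kouri, D. Ridzal, and T. M. Surowiec, *RALES: A risk-averse augmented Lagrangian equality-constrained SQP method*, preprint, arXiv:2611.13201, 2026.

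[2] J. E. Dennis, Jr., M. El-Alem, and M. C. Maciel, *A global convergence theory for general trust-region-based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[3] M. El-Alem, *A global convergence theory for the Celis–Dennis–Tapia trust-region algorithm for constrained optimization*, SIAM J. Numer. Anal., 28 (1991), pp. 266–290.

[4] F. A. M. Gomes, M. C. Maciel, and J. M. Martínez, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Program., 84 (1999), pp. 161–200.

[5] M. Heinkenschloss and D. Ridzal, *A matrix-free trust-region SQP method for equality constrained optimization*, SIAM J. Optim., 24 (2014), pp. 1507–1541.

[6] M. Heinkenschloss and L. N. Vicente, *Analysis of inexact trust-region SQP algorithms*, SIAM J. Optim., 12 (2001), pp. 283–302.

[7] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, preprint, arXiv:2606.30202, 2026.

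[8] J. C. Ziems and S. Ulbrich, *Adaptive multilevel inexact SQP methods for PDE-constrained optimization*, SIAM J. Optim., 21 (2011), pp. 1–40.
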